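# Cross-validated choice of the embedding dimension and the number of neighbors for mixing processes: optimality and a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nearest neighbor autoregression when the embedding dimension $d\le D$ and the number of neighbors $k$ are both chosen by cross-validation. For bounded responses, we first prove a deviation inequality for the criterion, valid when the window left out exceeds the mixing time. Its constants depend neither on the dimension nor on the distance.

We then consider geometrically $\beta$-mixing series with exponential tails and a bounded conditional density, and $n^{o(1)}$ candidate pairs $(d,k)$. The excess risk of the selected estimate is at most $1+o(1)$ times that of the best candidate, plus $n^{-1+o(1)}$. This holds for leave-one-out if $D=o(\log n/\log\log n)$, and for any $D=n^{o(1)}$ if $D+C\log n$ observations are left out on each side.

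For Gaussian ARMA series other than white noise we compute a constant $c_*$ such that leave-one-out, with $k$ on a geometric grid, remains optimal below $D=c_*\log n$. Above this level it misestimates the risk, provided the largest autocorrelation is attained at a single lag. Under an explicit further condition, met by every AR(1) with coefficient above $1/3$, it then reports an error below the Bayes risk and selects an inconsistent estimate.

**Keywords:** nearest neighbor, mixing processes, cross-validation, embedding dimension, oracle inequality.

**JEL:** C14 - C22 - C53.

## 1 Introduction

The accuracy of a $k$ nearest neighbor ($k$-NN) estimate is governed by parameters that are usually chosen by cross-validation. For independent observations this choice has a long history. Rogers and Wagner (1978) bounded the mean square error of the leave-one-out estimate of the classification error, in any dimension. The exponential bounds of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) involve a constant that grows exponentially with the dimension. In regression, Li (1987) proved asymptotic optimality for fixed designs. Azadkia (2019) showed that the selected $k$ is optimal up to a term of order $\sqrt{\log n/n}$, with a constant depending on the dimension. Faster remainders are classical for sample splitting, where the benchmark is fitted on only part of the data (Györfi et al., 2002, Chapter 7).

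For time series, the $k$-NN estimate with prescribed parameters was studied by Yakowitz (1987) and Rakotomarolahy (2012), and its radius by Gao, Hou and Lin (2026). Cross-validation has been justified for kernel estimates with boundedly many lags (Härdle and Vieu, 1992; Cheng and Tong, 1992) and recommended for autoregressions in general (Bergmeir, Hyndman and Koo, 2018). On the other hand, Theiler (1986) warned that delay vectors close in time can be spurious neighbors, and Burman, Chow and Nolan (1994) proposed leaving out a window around each observation.

Our question comes from Rakotomarolahy (2012). The theory there fixes $d$ and takes $k=[n^{2p/(2p+d)}]$, where $p$ is a degree of smoothness. The application chooses both $d$ and $k$ by minimizing a root mean square error. Can such a choice be trusted? One difficulty is that each response also enters $d$ of the regressors. Another is that the relevant $d$ is unbounded, already for ARMA series.

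We give three results for the cross-validated error.

- Theorem 2.1 is an exponential inequality with absolute constants, for bounded responses. We know of no earlier bound of this form, even for independent data.
- Theorem 2.2 shows that the joint choice of $(d,k)$ among $n^{o(1)}$ candidates is optimal, with leading constant one and remainder $n^{-1+o(1)}$, if the window is long or the dimensions are small. It needs geometric $\beta$-mixing, exponential tails and a bounded conditional density, but no smoothness and no Markov property.
- Theorem 2.3 locates, for Gaussian ARMA series, the dimension at which leave-one-out, or any fixed window, stops being valid.

Section 2 contains the results and their proofs. Section 3 computes the threshold for autoregressive models, and Section 4 concludes. The Gaussian computations are in the appendix.

## 2 Cross-validated nearest neighbor regression estimate

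Let $W_t=(\underline X_t,Y_t)$ be a strictly stationary sequence, observed for $t=1,\dots,n$. The regressor takes values in a standard Borel space and has law $\mu$. Write $m(x)=E[Y_t\mid \underline X_t=x]$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

A *candidate* is a pair $\theta=(\rho,k)$, where $\rho(x,x')$ is any measurable real function and $1\le k\le n/2$. The estimate $m_\theta(x)$ is the mean of $Y_s$ over the $k$ indices $s$ with the smallest $\rho(x,\underline X_s)$. Ties are broken by independent uniform labels, which we regard as part of $W_s$. For a window $h\ge0$, let $m_{\theta,t}$ be the same estimate restricted to the indices with $|s-t|>h$, and put

$$CV_h(\theta)=\frac1n\sum_{t=1}^n\big(Y_t-m_{\theta,t}(\underline X_t)\big)^2 .$$

Leave-one-out is the case $h=0$. We denote by $\hat\theta$ any minimizer of $CV_h$ over a finite deterministic set $\Theta$. The excess risk and the risk of the estimate fitted on the whole sample are

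$$\mathcal E(\theta)=\|m_\theta-m\|^2,\qquad L(\theta)=E\big(Y_0-m(\underline X_0)\big)^2+\mathcal E(\theta).$$

Thus $L(\theta)$ is the mean square error on new data, given the sample.

The mixing coefficient $\beta_W(j)$ is the total variation distance between the joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge j}$ and the product of their laws.

For a real stationary series $(X_t)$ with coefficients $\beta(j)$, we take $\underline X_t=(X_{t-D+1},\dots,X_t)$ and $Y_t=X_{t+1}$, so that $\beta_W(j)\le\beta(j-D)$. The candidate $(d,k)$ uses the squared Euclidean distance $\rho_d$ between the last $d\le D$ coordinates. The Bayes risk is $\sigma^2=E\,\mathrm{Var}(X_1\mid X_0,X_{-1},\dots)$. If $D\to\infty$, then $L-\mathcal E\to\sigma^2$.

The letters $C,c$ denote positive constants that may change from line to line.

### 2.1 Second order properties of the criterion

Let $Z_n=n^{-1}\sum_t(Y_t-m(\underline X_t))^2$. This term is common to all candidates.

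**Theorem 2.1.** *There are absolute constants $A,C$ with the following property. Suppose that $|Y_t|\le M$, $0<\eta<1$, $n\ge4h+4$ and $\beta_W(h+1)\le(n|\Theta|/\eta)^{-A}$. Put $g=(h+1)\log(n|\Theta|/\eta)$. With probability at least $1-\eta$, for all $\theta=(\rho,k)\in\Theta$,*

$$|CV_h(\theta)-Z_n-\mathcal E(\theta)|\le C\Big(M\sqrt{\frac{g\,\mathcal E(\theta)}n}+\frac{M^2g^2}{\sqrt{nk}}\Big).\tag{2.1}$$

For independent pairs one may take $h=0$.

The proof passes from leaving out a window to leaving out a quarter of the sample, doubling the deleted block at each step. This scheme is due to Bousquet, Klochkov and Zhivotovskiy (2020), following Feldman and Vondrák (2019). Their uniform stability would give an error of order at least $1/k$, as large as the variance of the estimate. To do better, we reduce $k$ in proportion to the deleted block and bound the sum of squared changes over all blocks.

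We take $M=1$ and put $\zeta=(n|\Theta|/\eta)^{-A}$. An event is *negligible* if its probability is at most $n^{C'}\zeta$, with $C'$ absolute and independent of $A$. We use two standard facts (see Yu, 1994).

- Pieces of $(W_t)$ on $j$ intervals more than $h$ apart are independent, up to $j\zeta$ in total variation.
- If $I\subset\{1,\dots,n\}$ and $|\phi|\le b$, Bernstein's inequality on the residue classes modulo $h+1$ gives, outside a negligible event,

$$\Big|\sum_{t\in I}(\phi(W_t)-E\phi)\Big|\le C\big(\sqrt{g|I|E\phi^2}+gb\big).\tag{2.2}$$

Fix $\theta$ and write $T=m_\theta$. Let $U_s(x)$ be the probability that an independent copy of $W_0$ precedes $W_s$ in the order of neighbors of $x$. It is uniform on $(0,1)$ and nondecreasing along that order. Put

$$\bar m_x(u)=E[Y_0\mid U_0(x)\le u],\qquad \omega(v)=\sqrt{gv}+g,\qquad u_k=C_1(k+g)/n,$$

where $C_1$ is a large constant. For a set $J$ of indices with $q=|J|/n\le1/2$, let $T_J(x)$ be the mean response of the $k'=k-\lfloor qk\rfloor$ nearest indices outside $J$. Let $N_J(x)$ be the number of the $k$ original neighbors that lie in $J$.

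**Lemma 2.1.** *(i) We always have $|T_J-T|\le C(N_J/k+q)$.*

*(ii) For fixed $x$ and $J$, outside a negligible event,*

$$|T_J(x)-T(x)|\le C\omega(qk)/k,\qquad |T(x)-\bar m_x(k/n)|\le C\omega(k)/k,$$

*and the $k$ nearest indices outside $J$ satisfy $U_s(x)\le u_k$.*

*Proof.* Let $S_J$ be the sum of the responses of the neighbors in $J$. The $k-N_J$ other neighbors and the $k'$ indices used by $T_J$ form nested sets. Hence

$$k'|T_J-T|\le\big|S_J-\lfloor qk\rfloor T\big|+\big|N_J-\lfloor qk\rfloor\big|.\tag{2.3}$$

Since $k'\ge k/2$, this gives (i).

Apply (2.2) to $1\{U\le u\}$ and $Y1\{U\le u\}$ for all multiples $u$ of $1/n$, on $J$, on its complement and on the whole sample. The last assertion of (ii) follows. Now take the multiple $u$ such that the $k$-th neighbor has $u<U\le u+1/n$, and let $G=E[Y;U\le u]$. Then

$$N_J=qnu+O(\omega(qnu)),\qquad S_J=qnG+O(\omega(qnu)).$$

On the whole sample the same relations read $k=nu+O(\omega(nu))$ and $kT=nG+O(\omega(nu))$. They give $nu\le C(k+g)$ and the second inequality of (ii). They also give $N_J=qk+O(\omega(qk))$ and $S_J=qkT+O(\omega(qk))$, and (2.3) yields the first inequality. ∎

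*Proof of Theorem 2.1.* We may assume $g^2\le c\sqrt{nk}$ with $c$ small, since otherwise (2.1) is trivial. Let $b=g\sqrt{n/k}$. Halve $\{1,\dots,n\}$ repeatedly, so that level $j$ has $2^j$ intervals of nearly equal length. We use the levels from $j=2$ to the one with $b\le n2^{-j}<2b$. For an interval $B$, let $\bar B$ be its $h$-neighborhood in the sample and $f_B=T_{\bar B}$.

*Step 1: stability.* Fix a level, and put $q=2^{-j}$ and $w_j=\omega(qk)/k$. Each index lies in at most three of the sets $\bar B$, so Lemma 2.1(i) gives

$$\sum_B|f_B-T|\le C.\tag{2.4}$$

At a point $x$ where Lemma 2.1(ii) holds for all $\bar B$, we have $|f_B-T|\le Cw_j$. Therefore

$$\sum_B(f_B-T)^2\le C\min(w_j^2/q,\,w_j)\le Cg/k,$$

using the first term when $qk\ge g$ and the second otherwise. By Fubini's theorem and Markov's inequality, the other points $x$ have measure at most $n^{-3}$ outside a negligible event. Thus, at each level,

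$$\sum_B\|f_B-T\|^2\le Cg/k.\tag{2.5}$$

*Step 2: telescoping.* Let $B^+$ be the parent of $B$, with the convention $f_{B^+}=m$ at level 2. Put

$$\phi_B(x,y)=(y-f_B(x))^2-(y-f_{B^+}(x))^2,$$

and let $P\phi_B$ be its integral under the law of $W_0$. This function depends only on the data outside $\bar B$, which are independent of the data in $B$ up to $3\zeta$. Also $|\phi_B|\le4|f_B-f_{B^+}|$.

For $j\ge3$, clip $\phi_B$ at $\pm Cw_j$. By Step 1, outside a negligible event this changes no value $\phi_B(W_t)$ with $t\in B$, and it changes $P\phi_B$ by $O(n^{-3})$. Applying (2.2) conditionally on the outside data,

$$\Big|\sum_{t\in B}(\phi_B(W_t)-P\phi_B)\Big|\le C\big(\sqrt{g|B|}\,\|f_B-f_{B^+}\|+gw_j\big).$$

By (2.5) and the Cauchy–Schwarz inequality, the sum over one level is at most $C(g\sqrt{n/k}+gw_j/q)$. This is at most $Cg\sqrt{n/k}$, because $qk\ge g\sqrt{k/n}$. At level 2 we do not clip, and we obtain $C(\sqrt{gn\mathcal E}+g\sqrt{n/k})$. There are at most $Cg$ levels. Adding them gives

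$$\Big|\frac1n\sum_B\sum_{t\in B}(Y_t-f_B(\underline X_t))^2-Z_n-\sum_B\frac{|B|}n\|f_B-m\|^2\Big|\le C\Big(\sqrt{\frac{g\mathcal E}n}+\frac{g^2}{\sqrt{nk}}\Big),\tag{2.6}$$

where $B$ runs over the finest level. By (2.4), the last sum on the left differs from $\mathcal E$ by at most $Cb/n=Cg/\sqrt{nk}$.

*Step 3: return to $CV_h$.* For $t\in B$, let $N_t$ be the number of indices in $\bar B$ used by $m_{\theta,t}(\underline X_t)$. As in (2.3),

$$|m_{\theta,t}(\underline X_t)-f_B(\underline X_t)|\le C(N_t/k+b/n).$$

These indices have the form $t+l$ with $h<|l|\le4b$. Outside a negligible event they satisfy $U_{t+l}(\underline X_t)\le u_k$. This follows from Lemma 2.1(ii), since $W_t$ is nearly independent of the data outside its window.

For fixed $l$, color the pairs $\{t,t+l\}$ with $6h+3$ colors so that all indices in the pairs of one color are more than $h$ apart. Within a color, the events $\{U_{t+l}(\underline X_t)\le u_k\}$ are independent with probability at most $u_k$, up to a negligible error. By Bernstein's inequality at most $C(k+g)$ of them occur, all colors together. Hence $\sum_tN_t\le Cb(k+g)$.

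The first term of (2.6) therefore differs from $CV_h$ by at most $Cgb/n=Cg^2/\sqrt{nk}$. A union bound over $\Theta$, with $A$ large, ends the proof. ∎

**Remark 2.1.** The number of candidates enters (2.1) only through its logarithm. The inequality therefore covers all values of $k$ together with all $2^D$ subsets of lags, at a cost polynomial in $D$ and $\log n$ for a bounded, geometrically mixing series.

### 2.2 Asymptotic optimality

We now turn to a real series and candidates $(d,k)$.

**Assumption 2.1.** $(X_t)$ is strictly stationary, $\beta(j)\le Ce^{-cj}$ and $Ee^{c|X_0|}<\infty$.

**Assumption 2.2.** Given $(X_s)_{s\le0}$, the variable $X_1$ has a density bounded by a constant $\kappa$.

**Assumption 2.3.** $D$, $h+1$ and $|\Theta|$ are $n^{o(1)}$.

The *standard grid* consists of all $(d,k)$ with $d\le D$ and $k=\lfloor(1+1/\log n)^j\rfloor\le n/\log n$, $j\ge0$. It has $O(D\log^2n)$ elements.

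**Theorem 2.2.** *Under Assumptions 2.1–2.3 there is a constant $C_0$, depending on the series, with the following property. Suppose that either*

*(a) $h\ge D+C_0\log n$, or*

*(b) $D=o(\log n/\log\log n)$, the value $h=0$ being allowed.*

*Then*

$$\max_{\theta\in\Theta}|CV_h(\theta)-L(\theta)|\to0\quad\text{in probability},\tag{2.7}$$

*and, with probability tending to one,*

$$\mathcal E(\hat\theta)\le(1+o(1))\min_{\theta\in\Theta}\mathcal E(\theta)+n^{-1+o(1)}.\tag{2.8}$$

**Corollary 2.1.** *In Theorem 2.2, take the standard grid and let $D\to\infty$. Then $L(\hat\theta)\to\sigma^2$ in probability. Suppose moreover that $E[X_1\mid X_0,X_{-1},\dots]$ is a Hölder function of order $p\le1$ of the last $d_0\ge2p$ values. Then, with probability tending to one,*

$$L(\hat\theta)-\sigma^2\le n^{-2p/(2p+d_0)+o(1)}.$$

For such $p$, the exponent considered by Rakotomarolahy (2012) is thus reached without knowledge of $p$ or $d_0$.

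The following conventions hold in the rest of the paper. Put

$$M=C\log n,\qquad H=\max(h,\lceil D+C_0\log n\rceil),\qquad\Lambda=H^3|\Theta|=n^{o(1)}.$$

For $C$ large, clipping the responses at $\pm M$ changes the sample only on a negligible event. It changes $m$ (in $L^2$) and $\bar m_x(k/n)$ by $O(n^{-2})$. For $C_0$ large, Section 2.1 then applies with window $H$ and $\eta=1/n$, and we have $M\le H$ and $g\le\Lambda$. The bounds of Lemma 2.1 acquire a factor $M$. By Assumption 2.2, ties have probability zero.

To absorb the last term of (2.1) we need a lower bound on the excess risk.

**Lemma 2.2.** *With probability tending to one, $1/k\le\Lambda^{59}(\mathcal E(d,k)+1/n)$ for all $(d,k)\in\Theta$.*

*Proof.* We may assume $k\le n/\Lambda^{14}$. It suffices to prove that, for large $n$ and all $x,y$,

$$P\big(|T(x)-y|\le\Lambda^{-29}k^{-1/2}\big)\le\Lambda^{-2}.\tag{2.9}$$

Indeed, Fubini's theorem and Markov's inequality then give $\mathcal E\ge\Lambda^{-58}/(2k)$ with probability at least $1-2\Lambda^{-2}$, and $|\Theta|\le\Lambda$.

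*Case $k\le\Lambda^{13}$.* Suppose that $t$ is the latest neighbor in time. The neighbors are then the $k$ nearest among the indices up to $t$, so $kT(x)$ equals $X_{t+1}$ plus a function of $(X_s)_{s\le t}$. Also $U_t(x)\le u_k$ outside a negligible event. Summing over $t$, we get $P(|T(x)-y|\le v)\le nu_k\cdot2\kappa kv$, up to a negligible term. This gives (2.9).

*Case $k>\Lambda^{13}$.* Cut the sample into segments of length $b=\Lambda^{13}$ separated by gaps of length $H$. Let $J$ consist of the gaps and the remainder, so that $q\le2H/b$. By Lemma 2.1, $|T_J(x)-T(x)|\le\Lambda^{-4}k^{-1/2}$ outside a negligible event. We may therefore study $T_J$, and treat the segments as independent.

In one segment, let $N(u)$ be the number of indices with $U_s(x)\le u$, and $S(u)$ the sum of their responses. Stopping at the $j$-th such index shows that, for every interval $I$ and $j\ge1$,

$$P(N(u)=j,\ S(u)\in I)\le\kappa|I|\,P(N(u)\ge j).\tag{2.10}$$

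Let $\vartheta=1/(8H+8)$. Call $j\ge1$ *regular for $u$* if $P(N(u)=j)\ge\vartheta P(N(u)\ge j)$. The irregular positive values have total probability at most $\vartheta EN(u)=\vartheta bu$. For $1/n\le u\le1/b$, indices spaced $H+1$ apart give $P(N(u)\ge1)\ge2\vartheta bu$. So the count is regular with probability at least $\vartheta bu$.

Let $s^*$ be the farthest neighbor used by $T_J$, and $u^*=U_{s^*}(x)$. By (2.2), $k/(4n)\le u^*\le4k/n$ outside a negligible event. For each index $s$, condition on its segment and apply Chernoff's bound to the other segments with $u=U_s(x)$. A union bound over $s$ shows that, outside a negligible event, at least $c\vartheta k$ segments not containing $s^*$ have a count that is regular for $u^*$.

Now condition on $s^*$, on its segment, and on the counts $N(u^*)$ of the other segments. The event $\{s^*=s\}$ is determined by the segment of $s$ and the counts at level $U_s(x)$. The other segments therefore remain independent, each conditioned only on its own count. By (2.10), a regular segment has its sum in any given interval of length $l=\vartheta/(2\kappa)$ with probability at most $1/2$.

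The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that if $j$ terms of an independent sum have this property, the sum lies in an interval of length $v$ with probability at most $C(1+v/l)/\sqrt j$. Take $v=4\Lambda^{-4}\sqrt k$ and $j\ge c\vartheta k$. Since $1/\vartheta\le\Lambda$, the bound is $O(\Lambda^{-5/2})$, and (2.9) follows. ∎

*Proof of Theorem 2.2.* We show that, with probability tending to one, for all $\theta\in\Theta$,

$$|CV_h(\theta)-Z_n-\mathcal E(\theta)|\le C\mathcal E(\theta)/\Lambda+n^{-1+o(1)}.\tag{2.11}$$

This implies (2.8). It also implies (2.7), because $\mathcal E\le CM^2=o(\Lambda)$ and $Z_n-EZ_n\to0$ by (2.2).

By Lemma 2.2 and the inequality of arithmetic and geometric means, any quantity of the form $n^{o(1)}(\sqrt{\mathcal E/n}+1/\sqrt{nk})$ is bounded by the right side of (2.11). Theorem 2.1 thus gives (2.11) for the window $H$, which settles case (a).

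For a shorter window, each index admitted among the neighbors displaces one other. Outside a negligible event,

$$|CV_h-CV_H|\le\frac{CM^2}{nk}\sum_{t=1}^n\ \sum_{h<|s|\le H}1\{U_{t+s}(\underline X_t)\le u_k\}.\tag{2.12}$$

For $s\ne0$, the last $d$ coordinates of $\underline X_s-\underline X_0$ have a joint density bounded by $\kappa^d$, by successive conditioning.

Let $1/n\le u\le1$, and divide $[-M,M]^d$ into $j^d$ equal cubes, with $j=\lceil u^{-1/(2d)}\rceil$. The cubes of mass at most $u$ have total mass at most $uj^d$, and the complement of the box has negligible mass. If $\underline X_0$ lies in a heavier cube, then $U_s(\underline X_0)\le u$ forces a distance of at most $2M\sqrt d/j$. Hence

$$P(U_s(\underline X_0)\le u)\le(CM)^d\sqrt u .$$

In case (b), $(CM)^D=n^{o(1)}$. By Markov's inequality, (2.12) is then at most $n^{o(1)}/\sqrt{nk}$ for all candidates, with probability tending to one. This proves (2.11). ∎

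*Proof of Corollary 2.1.* By Lemma 2.1, $m_{d,k}$ is within $n^{o(1)}/\sqrt k$ of $x\mapsto\bar m_x(k/n)$ in $L^2(\mu)$, outside a negligible event. The latter function is the average of $E[X_1\mid X_0,\dots,X_{1-d}]$ over the centered ball of mass $k/n$. For fixed $d$ and $k\sim\sqrt n$, these averages converge in $L^2$, by Besicovitch's differentiation theorem and maximal inequality. Since $d$ is arbitrary, $\min_\Theta\mathcal E\to0$, which proves the first claim.

For the second, take $d=d_0$ and let $r(x)$ be the radius of that ball. On $[-M,M]^{d_0}$ we have $r\le CM$, and the division into cubes gives $\mu(r>w)\le C(M/w)^{d_0}k/n$ there. The complement of the box contributes $O(1/n)$. Thus the squared bias is at most $C\int r^{2p}d\mu\le n^{o(1)}(k/n)^{2p/d_0}$. Choose $k\sim n^{2p/(2p+d_0)}$ and apply (2.8). ∎

### 2.3 Critical embedding dimension

We now ask how far a fixed window can be used.

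**Assumption 2.4.** $(X_t)$ is a centered, causal and invertible Gaussian ARMA series, other than white noise.

Such a series satisfies Assumptions 2.1 and 2.2 (Mokkadem, 1988). Let $\langle\cdot\rangle$ denote the mean over frequencies in $[-\pi,\pi]$. Let $\gamma$ be the autocovariance and $\varphi$ the spectral density, normalized by $\langle\varphi\rangle=\gamma(0)$. For $\tau>0$ put

$$\delta(\tau)=\Big\langle\frac{\tau\varphi}{\tau+\varphi}+\frac{\tau^2\varphi}{(\tau+\varphi)^2}\Big\rangle,\qquad R(\tau)=\frac12\Big\langle\log\Big(1+\frac\varphi\tau\Big)-\frac{\tau\varphi}{(\tau+\varphi)^2}\Big\rangle .$$

The function $\delta$ increases from $0$ to $2\gamma(0)$, and $R$ decreases from $\infty$ to $0$. Let $\gamma_*=\sup_{s>h}\gamma(s)$. If $\gamma_*>0$, define

$$c_*=1/R(\tau_*),\qquad\text{where }\ \delta(\tau_*)=2(\gamma(0)-\gamma_*).\tag{2.13}$$

If $\gamma_*=0$, put $c_*=\infty$.

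**Theorem 2.3.** *Under Assumption 2.4, fix $h\ge0$ and take the standard grid with $D\to\infty$ and $D=n^{o(1)}$.*

*(i) If $\limsup D/\log n<c_*$, then (2.7) and (2.8) hold, and $L(\hat\theta)\to\sigma^2$ in probability.*

*(ii) If $\liminf D/\log n>c_*$ and $\gamma_*$ is attained at a single lag $s_*>h$, then (2.7) fails.*

*(iii) In case (ii), suppose also that*

$$\iota:=\tfrac32\gamma(0)-2\gamma(s_*)+\tfrac12\gamma(2s_*)<\sigma^2 .$$

*Then there is $\varepsilon>0$ such that, with probability tending to one,*

$$CV_h(\hat\theta)\le\sigma^2-\varepsilon\qquad\text{and}\qquad L(\hat\theta)\ge\sigma^2+\varepsilon .$$

Above the threshold, the two nearest neighbors of a delay vector are its own shifts by $\pm s_*$. The criterion with $k=2$ then measures the interpolation error $\iota$ instead of a forecast error.

We need two results proved in the appendix. Put

$$\Gamma(\tau)=\exp\langle\log(\varphi+\tau)\rangle,\qquad e(\tau)=\Gamma(\tau)\Big\langle\frac\varphi{\varphi+\tau}\Big\rangle,\qquad v(\tau)=\Gamma(\tau)-\tau .$$

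The functions $e$ and $v$ are analytic. Both tend to $\sigma^2=\exp\langle\log\varphi\rangle$ at $0$ and to $\gamma(0)>\sigma^2$ at $\infty$. By Jensen's inequality, $e(\tau)>\sigma^2$ for every $\tau>0$.

**Proposition 2.1.** *In the setting of Theorem 2.3, fix $R_0<\infty$. Uniformly over the candidates with $\log(n/k)\le R_0d$,*

$$L(d,k)=e(\tau)+v(\tau)/k+o_P(1),\qquad\text{where }\ R(\tau)=\log(n/k)/d .$$

**Lemma 2.3.** *For each $0<c_0<c_*$ there is $\nu>0$ such that $P(U_s(\underline X_0)\le u)\le Cu^\nu$ whenever $|s|>h$ and $d\le c_0\log(1/u)$.*

We also use the usual tail bound for the squared norm of a Gaussian vector. For each $\varepsilon>0$, uniformly in $s$,

$$P\big(|\rho_d(\underline X_0,\underline X_s)/d-2(\gamma(0)-\gamma(s))|>\varepsilon\big)\le2e^{-cd}.\tag{2.14}$$

*Proof of Theorem 2.3.* Fix $0<c_0<c_*$. Call a candidate *short* if $d\le c_0\log(1/u_k)$, and *long* otherwise. The statements below hold with probability tending to one.

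For all short candidates, (2.12), Lemma 2.3 and Markov's inequality give $|CV_h-CV_H|\le\Lambda^3u_k^\nu/k$. If $u_k^\nu\le\Lambda^{-63}$, this is at most $(\mathcal E+1/n)/\Lambda$ by Lemma 2.2. Otherwise $k\ge n^{1-o(1)}$, and it is at most $n^{-1+o(1)}$. So all short candidates satisfy (2.11).

Long candidates have $\log(n/k)\le Cd$, because $g=n^{o(1)}$. By Proposition 2.1, they all satisfy

$$L(\theta)\ge\sigma^2+c .\tag{2.15}$$

(i) Choose $c_0>\limsup D/\log n$. Every long candidate then has $k\ge n^c$, so (2.12) is at most $n^{-c+o(1)}$. In view of (2.15), it satisfies (2.11) as well. The conclusions follow as in Theorem 2.2 and Corollary 2.1.

(ii) Take $c_*<c_1<\liminf D/\log n$ and $d=\lfloor c_1\log n\rfloor$. Choose $\varepsilon>0$ with $(1+\varepsilon)/c_1<1/c_*$, and fix $t$ with $s_*<t\le n-s_*$.

Except with probability $O(n^{-c})$, all indices $s$ with $|s-t|>H$ have $U_s(\underline X_t)>n^{-1-\varepsilon}$. By Lemma 5.1(i) below, with the same order of exceptional probability, they then satisfy $\rho_d/d>\delta(\tau_*)+c$. The $n^{o(1)}$ remaining indices are covered by (2.14). Hence the two nearest neighbors of $\underline X_t$ are $t\pm s_*$, except with probability $O(n^{-c})$.

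Each exceptional $t$ contributes at most $4M^2/n$ to the criterion. By the ergodic theorem,

$$CV_h(d,2)\to E\big(X_0-\tfrac12(X_{s_*}+X_{-s_*})\big)^2=\iota\quad\text{in probability}.$$

On the other hand $L(d,2)\to e(\tau)+v(\tau)/2$, with $R(\tau)=1/c_1$. This is a nonconstant analytic function of $\tau$, so it differs from $\iota$ for some admissible $c_1$. Thus (2.7) fails.

(iii) We have $CV_h(\hat\theta)\le\iota+o_P(1)$. By (2.11), the short candidates have $CV_h\ge\sigma^2-o_P(1)$ uniformly. So $\hat\theta$ is long, and (2.15) applies. ∎

**Remark 2.2.** The failure in (iii) is due to the criterion and not to the list of candidates. With the same grid and $h=\lceil D+C_0\log n\rceil$, the selection is optimal by Theorem 2.2(a).

## 3 Application on autoregressive modelling

Let $X_t=aX_{t-1}+\varepsilon_t$, with $0<a<1$ and standard normal innovations, and take $h=0$. Parametrize $\tau=b/((1-ab)(a-b))$ with $0<b<a$. Then

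$$\varphi+\tau=\frac{a\tau}b\,\frac{|1-be^{i\omega}|^2}{|1-ae^{i\omega}|^2}.$$

With $\chi=[(1+a^2)(1+b^2)-4ab]/(1-b^2)^3$, we obtain

$$\delta=\frac b{a(1-b^2)}+\frac{b^2\chi}{a^2},\qquad R=\frac12\log\frac ab-\frac{b(1-ab)(a-b)\chi}{2a^2},\qquad e=\frac1{1-b^2},\qquad v=\frac1{1-ab}.$$

Equation (2.13) reads $\delta=2/(1+a)$. Also $\iota=(3-a)/(2+2a)$, which is below $\sigma^2=1$ exactly when $a>1/3$. The table gives rounded values of the threshold, and of the two limits for $k=2$ just above it.

| $a$ | $c_*$ | leave-one-out error | true risk |
|---|---|---|---|
| 0.5 | 11.9 | 0.83 | 1.75 |
| 0.7 | 6.6 | 0.68 | 1.96 |
| 0.9 | 4.4 | 0.55 | 2.22 |

The seasonal model $X_t=aX_{t-s}+\varepsilon_t$ has the same constants for every window $h<s$. Hence no fixed window is safe for all Gaussian autoregressions.

The Euro Area indicators of Rakotomarolahy (2012) have a few hundred observations and selected dimensions of at most 10. For $n=250$ and $a=0.9$, $c_*\log n$ is about 24. This only indicates the scale, since Theorem 2.3 is asymptotic.

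## 4 Conclusion

Under Assumptions 2.1–2.3, choosing $d$ and $k$ jointly by cross-validation costs a factor $1+o(1)$ and a term $n^{-1+o(1)}$ in excess risk, provided the window is long or the dimensions are small. For Gaussian ARMA series, a fixed window suffices below $c_*\log n$. Under the conditions of Theorem 2.3(iii), it leads to an inconsistent choice above that level.

We have not determined the threshold for non-Gaussian series, nor whether the selection fails when $\iota\ge\sigma^2$. Our assumptions also exclude nonuniform weights and the power tails of GARCH series.

## 5 Appendix

We work under Assumption 2.4. The large deviation computation of the mass of a ball follows the method surveyed by Dembo and Kontoyiannis (2002). A related shrinkage of kernel estimates, for independent data on a sphere, was derived heuristically by Zavatone-Veth and Pehlevan (2024).

Let $\xi$ consist of $d$ consecutive values of the series, and let $Y$ be the next value. Put $\Sigma=\mathrm{Cov}(\xi)$ and $\boldsymbol\gamma=\mathrm{Cov}(\xi,Y)$. The eigenvalues of $\Sigma$ lie between $\min\varphi>0$ and $\max\varphi$, and $|\boldsymbol\gamma|\le C$. For $x\in\mathbb R^d$, write $\rho=|\xi-x|^2$ and $F_x(r)=P(\rho\le r)$. For the value $r=r(x)$ with $F_x(r)=u$, put

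$$a(x)=\Sigma^{-1}E[\xi\mid\rho\le r],\qquad\bar v_x(u)=\mathrm{Var}(Y\mid\rho\le r).$$

Then $\bar m_x(u)=\boldsymbol\gamma^\top a(x)$.

We use two consequences of log-concavity (Brascamp and Lieb, 1976).

- The logarithm of the Gaussian mass of a ball is concave and increasing in the radius. So $\log F_x$ is concave.
- Conditioning a Gaussian vector on a convex set does not increase the variance of a linear form. Applied to exponential tilts, this shows that the conditioned form is sub-Gaussian with at most the original variance.

**Lemma 5.1.** *Let $u=e^{-\ell}$ with $\ell\to\infty$. Define $\tau_n$ by $R(\tau_n)=\ell/d$, and suppose that $\tau_n\to\tau\in(0,\infty]$.*

*(i) For each $\varepsilon>0$ and large $n$, outside a set of points $x$ of $N(0,\Sigma)$-probability at most $e^{-cd}$,*

$$|r/d-\delta(\tau)|\le\varepsilon,\qquad|a(x)-(\Sigma+\tau_n)^{-1}x|\le\varepsilon\sqrt d/\tau_n .$$

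*(ii) $E(Y-\bar m_\xi(u))^2\to e(\tau)$ and $E\,\bar v_\xi(u)\to v(\tau)$. Both expectations are bounded uniformly over all $d$ and $u$.*

*Proof.* Call a sequence of points $x$ *typical* if $x^\top\Sigma^jx/d\to\langle\varphi^{j+1}\rangle$ for every $j\ge0$. For random $x$, each of these forms is within a given distance of its limit except with probability $e^{-cd}$, by Szegő's theorem and Gaussian tail bounds.

It suffices to prove (i) along typical sequences. Indeed, if no finite list of such conditions ensured (i) for large $n$, a diagonal choice would produce a typical sequence violating it.

*The radius.* Along a typical sequence,

$$-\frac1d\log Ee^{-\lambda\rho}=\frac{\log\det(I+2\lambda\Sigma)}{2d}+\frac{\lambda x^\top(I+2\lambda\Sigma)^{-1}x}d\to\Big\langle\frac{\log(1+2\lambda\varphi)}2+\frac{\lambda\varphi}{1+2\lambda\varphi}\Big\rangle .$$

The Gärtner–Ellis theorem gives $d^{-1}\log F_x(d\delta(t))\to-R(t)$ for each $t>0$, and $-dR/d\delta=1/(2t)$. If $\tau=\infty$, we apply the same theorem at speed $\ell$. Since $\mathrm{Var}\,\rho\sim6\langle\varphi^2\rangle d$, it gives

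$$\ell^{-1}\log F_x(E\rho-z\sqrt{\ell d})\to-z^2/(12\langle\varphi^2\rangle),\qquad z>0 .$$

Note also that $R(t)\sim3\langle\varphi^2\rangle/(4t^2)$ as $t\to\infty$.

When concave functions converge to a differentiable limit, their derivatives converge locally uniformly. In both cases, therefore,

$$r/d\to\delta(\tau),\qquad F_x'(r)/F_x(r)\sim\lambda_n:=1/(2\tau_n).$$

This remains true when $\ell$ is replaced by an equivalent sequence. Hence, given $\rho\le r$, the variable $V=r-\rho$ has density $(1+o(1))\lambda_ne^{-\lambda_ny}$, uniformly for $y\in[0,K/\lambda_n]$, for each fixed $K$.

*The mean.* We have the exact identity

$$E[\xi;\rho\le r]=E\big[e^{-(r-\rho)\Sigma^{-1}/2};\rho\le r\big]\,x,\tag{5.1}$$

because both sides have Laplace transform $(\lambda+\Sigma^{-1}/2)^{-1}x\,Ee^{-\lambda\rho}$ in $r$. The density of $V$ gives

$$Ee^{-V\Sigma^{-1}/2}=\Sigma(\Sigma+\tau_n)^{-1}+o(\lambda_n)$$

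in operator norm, since the range $V>K/\lambda_n$ contributes $O(e^{-K}\lambda_n)$. This proves (i).

By (5.1), $\bar m_x(u)=E\psi_x(V)$, where $\psi_x(y)=\boldsymbol\gamma^\top\Sigma^{-1}e^{-y\Sigma^{-1}/2}x$. Put $\Psi(x)=\int_0^\infty|\psi_x'|$, which bounds $\sup|\psi_x|$. By Minkowski's inequality, $E\Psi(\xi)^4\le C$. Thus $|\bar m_x(u)|\le\Psi(x)$ for every $u$, and along typical sequences

$$|\bar m_x(u)-\boldsymbol\gamma^\top(\Sigma+\tau_n)^{-1}x|=o(1)\Psi(x).\tag{5.2}$$

For random $x$, the left side therefore tends to zero in $L^2$.

The vector $(\Sigma+\tau)^{-1}\boldsymbol\gamma$ is the order $d$ linear predictor for the spectral density $\varphi+\tau$. Its error filter converges in $L^2$ to a filter with squared gain $\Gamma(\tau)/(\varphi+\tau)$. Applied to $(X_t)$, this filter has output variance $e(\tau)$. Likewise $\gamma(0)-\boldsymbol\gamma^\top(\Sigma+\tau)^{-1}\boldsymbol\gamma\to v(\tau)$. For $\tau=\infty$ the predictor tends to zero, and both limits equal $\gamma(0)$. This gives the first limit in (ii).

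*The variance.* For fixed $r$,

$$E[e^{wY};\rho\le r]=e^{w^2\gamma(0)/2}F_{x-w\boldsymbol\gamma}(r),\qquad\nabla_x\log F_x(r)=-a(x).$$

Hence, with $a$ evaluated at the same $r$,

$$\frac d{dw}\log E[e^{wY}\mid\rho\le r]=w\gamma(0)+\boldsymbol\gamma^\top a(x-w\boldsymbol\gamma).$$

The last term is bounded by $\Psi(x)+C|w|$. If $x$ is typical and $\Psi(x)$ is bounded, it follows that $\log F_{x-w\boldsymbol\gamma}(r)=-\ell+O(1)$. So (5.2) applies to the typical sequence $x-w\boldsymbol\gamma$. The conditional moment generating function therefore approaches that of a normal law with variance $v(\tau)$. Thus $\bar v_\xi(u)\to v(\tau)$ in probability. Since $\bar v_x(u)\le\gamma(0)$, (ii) follows. ∎

*Proof of Lemma 2.3.* Put $\ell=\log(1/u)$, which we may assume large. Choose a small $\varepsilon_1$, and then a smaller $\varepsilon_0$.

Suppose $d\le\varepsilon_0\ell$. A ball of volume $e^{-\ell/2}$ has squared radius at most $d$. If its center satisfies $|x|^2\le\varepsilon_1\ell$, its mass is at least $e^{-\ell/2-C(d+|x|^2)}>u$. By the density bound that follows (2.12),

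$$P(U_s(\underline X_0)\le u)\le P(|\xi|^2>\varepsilon_1\ell)+\kappa^de^{-\ell/2}\le C^de^{-c\varepsilon_1\ell}\le e^{-c\varepsilon_1\ell/2}.$$

Suppose $\varepsilon_0\ell<d\le c_0\ell$. Apply Lemma 5.1(i) to the mass $e^{-d/c_0}\ge u$. Since $c_0<c_*$, the ball of mass $u$ has squared radius at most $(2\gamma(0)-2\gamma_*-c)d$, except with probability $e^{-cd}$. Now use (2.14). ∎

*Proof of Proposition 2.1.* Since $|\Theta|=n^{o(1)}$, it suffices to bound the probability of a fixed deviation by $n^{-c}$ along a suitable further subsequence of any subsequence of candidates. We may thus assume that $\log(n/k)/d\to R(\tau)$ with $\tau\in(0,\infty]$, and that one of the following two cases holds throughout.

*Case $k>\Lambda^4$.* By Lemma 2.1, $m_\theta$ is within $o(1)$ of $x\mapsto\bar m_x(k/n)$ in $L^2(\mu)$, outside a negligible event. As $n/k\to\infty$, Lemma 5.1(ii) gives the result.

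*Case $k\le\Lambda^4$.* Here $d\ge c\log n$. Let $u=\Lambda^5/n$, and call $s$ a *hit for $x$* if $U_s(x)\le u$. Let $x,x'$ be independent with law $\mu$, and independent of the series. We claim that

$$P(0\text{ is a hit for }x,\ s\text{ is a hit for }x'')\le un^{-c},\tag{5.3}$$

both when $x''=x'$, and when $x''=x$ and $s\neq0$.

Given $x$ and $x''$, the two events are convex sets of mass $u$ for a Gaussian stretch of the series. The conditional means are the covariance matrix of the stretch applied to $a(x)$ and to $a(x'')$, each placed on its own window and padded with zeros. Let $\Delta$ be the difference of the two padded vectors. Cutting by the hyperplane midway between the means, the sub-Gaussian bound shows that the intersection has mass at most $2ue^{-c|\Delta|^2}$.

Now replace $a(\cdot)$ by $(\Sigma+\tau_n)^{-1}(\cdot)$. The restriction of $\Delta$ to the first window then has density at most $(C\tau_n)^d$. This follows by independence if $x''=x'$, and by a triangular change of variables with unit diagonal if $x''=x$. So its norm exceeds $c\sqrt d/\tau_n$, except with probability $2^{-d}$. By Lemma 5.1(i), a similar bound holds for the true $\Delta$, except with probability $O(e^{-cd})$. Since $R(t)\le C/t^2$, we have $d/\tau_n^2\ge c\log n$. This proves (5.3).

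Cut the sample into segments of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $H$. The segments are independent up to a negligible error. The gaps and the remainder contain a hit with probability at most $n^{-1/2+o(1)}$. By (5.3), the expected number of pairs of hits, for $x$ or $x'$, in a common segment is

$$O\big(nHun^{-c}+n^{3/2}(u^2+\zeta)\big)\le n^{-c'}.$$

A point process with $N$ points is within $C[EN(N-1)+(EN)^2]$, in total variation, of the Poisson process with the same intensity. We apply this to each segment. On average over $x,x'$, the two processes of hits $\{(U_s,Y_s)\}$ are then within $n^{-c}$ of two independent Poisson processes. These contain more than $k$ points each, except with probability $O(1/n)$.

The responses may be clipped at $M=O(\log n)$, and $m$ has bounded moments. Writing $\mathcal E$ and $\mathcal E^2$ as integrals over $x$ and $(x,x')$, we obtain $\mathrm{Var}\,\mathcal E\le n^{-c}$. Moreover $E\mathcal E$ may be computed in the Poisson model, with an error $o(1)$.

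In that model, let $u'$ be the $(k+1)$-th smallest value of $U$. Given $x$ and $u'$, the $k$ responses are independent, with mean $\bar m_x(u')$ and variance $\bar v_x(u')$. The variable $u'$ is independent of $x$, and $\log(1/u')/\log n\to1$ in probability. By Lemma 5.1(ii),

$$EL(d,k)=E(Y-\bar m_\xi(u'))^2+E\,\bar v_\xi(u')/k+o(1)=e(\tau)+v(\tau)/k+o(1).$$

Chebyshev's inequality completes the proof. ∎
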